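# Tight Conditional Bounds for Rational Verification with GR(1) Goals

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Rational verification* asks which temporal properties a multiagent system has when its agents play an equilibrium. Gutierrez, Najib, Perelli and Wooldridge showed that, with GR(1) goals and specifications, its central problem E-Nash takes polynomial time for each fixed number $N$ of players. They also stated that it is fixed-parameter tractable in $N$. We make three contributions, all for explicitly represented games and pure finite-state strategies. First, we solve instances of size $n$ in time $O(n^{N+2})$ for fixed $N$, whereas the earlier procedure builds automata with up to order $n^{2N+3}$ states. With at most $m$ assumptions per goal, our algorithm takes time $(m+1)^Nn^{O(1)}$. For fixed $m$, this is polynomial for any number of players, provided that the transition table lists every action profile. Second, we prove that under the Strong Exponential Time Hypothesis the exponent $N+2$ is optimal, and so is the base $m+1$ on turn-based arenas, for each $m\ge1$. The problem is also W[SAT]-hard in $N$, so the earlier claim of fixed-parameter tractability fails unless FPT = W[SAT]. Finally, we extend the algorithm to LTL specifications, at a cost exponential in the specification, and to the maximisation of social welfare.

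## 1 Introduction

Model checking decides whether the computations of a system satisfy a temporal specification. When the system consists of self-interested agents, many of its computations would never be chosen by those agents. *Rational verification* therefore considers only the computations that arise in equilibrium. Its basic problem, E-Nash, asks whether some Nash equilibrium of a game satisfies a given formula. With goals written in Linear Temporal Logic (LTL), the problem is 2EXPTIME-complete [8, 9].

Gutierrez, Najib, Perelli and Wooldridge [9] obtained much lower bounds using the fragment GR(1), whose formulae say that if certain *assumptions* recur, then certain *guarantees* recur too. Their strongest tractability result, Theorem 3 of [9], concerns games in which the goals and the specification are all in GR(1). It states that E-Nash is fixed-parameter tractable (FPT) in the number $N$ of players. It is the only entry in their table of main results without a matching lower bound.

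The proof attaches two counters to the arena for each formula. Let formula $i$ have $m_i$ assumptions and $g_i$ guarantees, with index $0$ for the specification. The resulting automaton has up to
$$|\mathrm{St}|\cdot\prod_{i=0}^N(m_i+1)(g_i+1)$$
states. For fixed $N$ and input size $n$, this can be of order $n^{2N+3}$. The argument thus gives polynomial time for each fixed $N$. It does not give fixed-parameter tractability, because the degree of the polynomial grows with $N$.

Our purpose is to find out how much of this cost is necessary. We give an algorithm that uses no product of counters and no enumeration of sets of winners. Its running time is $O(Mn^2+n^4)$, where
$$M=\prod_{i=0}^N(m_i+1).$$
We then prove matching lower bounds under the Exponential Time Hypothesis (ETH) and its strong form (SETH). Table 1 collects the results. An arena is *complete* if every action is always available to every player, as in the transition tables of [9]. Our algorithm also handles arenas in which availability depends on the state, such as turn-based ones.

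| Arenas | Restriction | Upper bound | Lower bound |
|---|---|---|---|
| all | parameter $N$ | in W[P] | W[SAT]-hard (Theorem 3) |
| all | fixed $N\ge1$ | $O(n^{N+2})$ (Theorem 2) | no $O(n^{N+2-\varepsilon})$ under SETH (Theorem 4) |
| all | at most $m$ assumptions per goal, fixed $m\ge1$ | $(m+1)^Nn^{O(1)}$ (Corollary 1) | no $(m+1-\varepsilon)^Nn^{O(1)}$ under SETH (Theorem 5) |
| complete | at most $m$ assumptions per goal, fixed $m$ | in P (Corollary 2) | P-hard (Corollary 2) |
| complete | none | $n^{O(\log n)}$ (Corollary 2) | no $n^{o(\log n)}$ under ETH (Theorem 6) |

**Table 1.** E-Nash with GR(1) goals and specifications. The first two lower bounds hold both for complete and for turn-based arenas. The third holds for turn-based arenas.

In particular, the FPT statement of [9] is false unless FPT = W[SAT], which would imply FPT = W[1]. It becomes true when the number of assumptions per goal is added to the parameter. We also show that, within the time bounds of Theorem 2, one can maximise utilitarian or egalitarian social welfare over the equilibria that satisfy the specification.

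### Related Work

The FPT statement is still quoted as the known bound in recent work of Thangasuthan, Najib and Carlucho [16]. They prove NP-completeness of a different problem, which asks for a *short* equilibrium outcome. Their certificate records how each GR(1) formula is satisfied, as our patterns do.

Ummels [17] showed that constrained existence of Nash equilibria in turn-based games is in P for Büchi goals and NP-complete for co-Büchi goals. Bouyer et al. [3] proved the same for concurrent games with unobserved actions. Our refinement of strongly connected components follows these algorithms for Büchi goals, and goes back to Emerson and Lei [6]. Branching on sets to be avoided is also used in generic emptiness checks [1].

Our reduction takes from [17] the idea of offering a player an exit that she will use unless she wins. The division of Boolean variables into blocks follows [14], and the encoding for bases that are not powers of two follows [13]. Chatterjee et al. give conditional lower bounds for zero-sum generalised Büchi games [4] and for disjunctive objectives on graphs [5]. Those bounds do not concern the number of players. Parameterised classes that combine a short guess with a logarithmic-space check, as in our Theorem 3, are studied in [15].

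## 2 Preliminaries

**General Reactivity of rank 1.** A GR(1) formula [2] has the form
$$\bigwedge_{h=1}^{m}\mathbf{GF}\psi_h\;\to\;\bigwedge_{r=1}^{g}\mathbf{GF}\theta_r .$$
The *assumptions* $\psi_h$ and *guarantees* $\theta_r$ are Boolean combinations of atomic propositions, and $\mathbf{GF}\psi$ means that $\psi$ holds infinitely often. Empty conjunctions are true and empty disjunctions are false. A path satisfies the formula *vacuously* if it satisfies it although some guarantee holds only finitely often.

**Arenas.** An *arena* has players $1,\dots,N$, a finite set $\mathrm{Ac}$ of actions, a finite set $\mathrm{St}$ of states labelled with atomic propositions, and an initial state $s_0$. At state $s$, player $i$ has a non-empty set $\mathrm{Ac}_i(s)\subseteq\mathrm{Ac}$ of available actions. A *transition* is a pair $(s,\vec a)$ with $a_i\in\mathrm{Ac}_i(s)$ for all $i$. It leads from its source $s$ to a state $\mathrm{tr}(s,\vec a)$. We write $E$ for the set of transitions.

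The arena is *complete* if $\mathrm{Ac}_i(s)=\mathrm{Ac}$ for all $i$ and $s$. It is *turn-based* if at each state at most one player has more than one available action. We assume that states unreachable from $s_0$ have been deleted.

**Paths and loops.** A *path* $\pi$ is an infinite sequence of consecutive transitions, and $\inf(\pi)$ is the set of transitions that it uses infinitely often. A *loop* is the set of transitions of a non-empty closed walk. Thus $\inf(\pi)$ is a loop.

A loop *meets* a Boolean formula if one of its states satisfies it, and *misses* it otherwise. So $\pi\models\mathbf{GF}\psi$ exactly when $\inf(\pi)$ meets $\psi$. The *components* of a set $X\subseteq E$ are the maximal loops contained in $X$. They have pairwise disjoint sets of states and can be computed in linear time.

**Games and Nash equilibria.** A *GR(1) game* is an arena with a GR(1) goal $\gamma_i$ for each player. A *strategy* is a deterministic finite-state machine that reads the action profiles played so far and outputs an available action. Such a machine can keep track of the current state. A strategy profile determines an ultimately periodic path from $s_0$, its *outcome*.

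Player $i$ receives payoff $1$ on a path that satisfies $\gamma_i$ and $0$ otherwise. We write $\mathrm{Lose}(\pi)$ for the set of players with payoff $0$ on $\pi$. A profile is a *Nash equilibrium* if no player can raise her payoff by changing only her own strategy.

**Definition 1 (E-Nash).** Given a game and a formula $\varphi$, decide whether the outcome of some Nash equilibrium satisfies $\varphi$.

Unless we say otherwise, $\varphi$ is in GR(1). We put $\gamma_0=\varphi$ and denote the assumptions of $\gamma_i$ by $\psi^i_1,\dots,\psi^i_{m_i}$. The number of its guarantees is $g_i$.

**Complexity.** The input lists the labelled states, the formulae, and every transition with its $N$ actions and its target. Its size $n$ is the number of symbols, so
$$(N+1)|\mathrm{St}|\le(N+1)|E|\le n\qquad\text{and}\qquad 1+\sum_i(m_i+g_i)\le n .$$
Running times refer to a random-access machine with words of logarithmic length.

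ETH states that 3-SAT with $v$ variables cannot be solved in time $2^{o(v)}$. SETH states that for every $\delta>0$ there is a $q$ such that $q$-SAT cannot be solved in time $O(2^{(1-\delta)v})$ [11].

We use the classes $\mathrm{FPT}\subseteq\mathrm{W[1]}\subseteq\mathrm{W[SAT]}\subseteq\mathrm{W[P]}$ [7]. Deciding whether a Boolean formula has a satisfying assignment with exactly $k$ true variables is W[SAT]-complete with parameter $k$. A problem with parameter $k$ is in W[P] if it can be solved in nondeterministic polynomial time with $O(k\log n)$ guessed bits.

We need one result on zero-sum games.

**Fact 1.** *Consider a two-player turn-based zero-sum game with $a$ vertices, $b$ edges, and a GR(1) objective with $m$ assumptions and $g$ guarantees, given as sets of vertices. The two winning regions partition the vertices and can be computed in time $O((m+1)(g+1)ab)$. Each side has a finite-state strategy that wins from its whole region.*

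The time bound is due to Juvekar and Piterman [12]; see also [4]. The strategies come from the counter construction of [9, Theorem 2], which yields a parity game with three priorities.

## 3 Solving Games with GR(1) Goals

We begin with the description of equilibria by punishments from [9, Theorem 1]. We include a proof because we need it for individual paths, and because punishing a GR(1) player may require memory.

For a player $j$, define a zero-sum game $H_j$ as follows. At state $s$, the coalition of the other players chooses available actions $\vec a_{-j}$. At the intermediate vertex $(s,\vec a_{-j})$, player $j$ chooses $a_j$, and the play moves to $\mathrm{tr}(s,\vec a)$. The objective of $j$ is $\gamma_j$, with intermediate vertices belonging to no assumption and no guarantee. Let $\mathrm{Pun}_j$ be the set of states from which the coalition wins.

A transition $(s,\vec a)$ is *$j$-secure* if $\mathrm{tr}(s,(\vec a_{-j},a'_j))\in\mathrm{Pun}_j$ for every $a'_j\in\mathrm{Ac}_j(s)$. It is *$L$-secure* if it is $j$-secure for every $j\in L$.

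**Theorem 1 (after [9]).** *An ultimately periodic path $\pi$ from $s_0$ is the outcome of a Nash equilibrium if and only if all its transitions are $\mathrm{Lose}(\pi)$-secure.*

*Proof.* Suppose that a profile has outcome $\pi$ and that some transition of $\pi$ is not $j$-secure, where $j\in\mathrm{Lose}(\pi)$. Player $j$ can follow $\pi$ up to that transition, move to a state outside $\mathrm{Pun}_j$, and then use her winning strategy in $H_j$. That strategy needs the current actions of the others, which she obtains by simulating their machines. This is a profitable finite-state deviation.

Conversely, suppose that all transitions of $\pi$ are $\mathrm{Lose}(\pi)$-secure. Let every player follow $\pi$, which takes finite memory. If the first departure from $\pi$ is made by a single player $j\in\mathrm{Lose}(\pi)$, the next state lies in $\mathrm{Pun}_j$. From then on, each other player runs a copy of the coalition's winning strategy in $H_j$ and plays her part of it. In all remaining situations, each player uses a fixed available action at each state.

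Winners cannot improve. A deviating loser still loses, since GR(1) formulae do not depend on finite prefixes. Hence the profile is a Nash equilibrium. ∎

Call an ultimately periodic path $\pi$ from $s_0$ a *witness* if it satisfies $\gamma_0$ and all its transitions are $\mathrm{Lose}(\pi)$-secure. By Theorem 1, E-Nash asks whether a witness exists.

**Lemma 1.** *In time $O(n^4)$ one can tabulate which assumptions and guarantees hold at each state, and for which players each transition is secure. If $N=1$, time $O(n^2)$ suffices.*

*Proof.* The first table takes time $O(n)$ per state. Comparing transitions in pairs builds all the games $H_j$ in time $O(N^2|E|^2)=O(n^2)$. Each has $O(|E|)$ vertices and edges, so Fact 1 solves them in total time
$$O\Big(\sum_j(m_j+1)(g_j+1)|E|^2\Big)=O(n^4).$$
The secure transitions can then be read off the intermediate vertices.

If $N=1$, the coalition has no choices. A state is then outside $\mathrm{Pun}_1$ exactly when it can reach a loop that meets all guarantees of $\gamma_1$ or misses one of its assumptions. This is decided by $m_1+1$ decompositions into components, a scan of the first table, and a backward search, in time $O(n^2)$. ∎

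Enlarging a loop can only help it to meet guarantees, so guarantees need not be guessed. It is enough to guess which assumptions are avoided. A *pattern* is a vector $\vec\ell=(\ell_0,\dots,\ell_N)$ with $0\le\ell_i\le m_i$, and there are $M$ patterns. Let $E_{\vec\ell}$ be the set of transitions whose source satisfies none of the formulae $\psi^i_{\ell_i}$ with $\ell_i\ne0$. For each pattern we proceed as follows:

1. Decompose $E_{\vec\ell}$ into components.
2. In each component, find the players with $\ell_i=0$ whose guarantees cannot all be met.
3. Delete the transitions that are not secure for those players, and repeat.
4. When nothing is deleted, check that the component can be reached securely.

Algorithm 1 gives the details.

```
Algorithm 1: E-Nash with GR(1) goals and specification

 1  compute the tables of Lemma 1
 2  for each pattern ℓ do Refine(E_ℓ)
 3  accept if and only if some pair was reported

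    procedure Refine(X)
 4    for each component C of X do
 5      L := { i in {0,...,N} : ℓ_i = 0 and C misses a guarantee of γ_i }
 6      if 0 ∉ L and C meets all assumptions of γ_i for all i ∈ L then
 7        C' := the L-secure transitions in C
 8        if C' ≠ C then Refine(C')
 9        else if C is reachable from s_0 by L-secure transitions of E then
10          report (C, L)
```

**Lemma 2.**

*(a) If $(C,L)$ is reported under $\vec\ell$, then there is a witness $\pi$ with $\mathrm{Lose}(\pi)=L$ that satisfies $\gamma_i$ vacuously only if $\ell_i\neq0$.*

*(b) For every witness $\pi$, some pair $(C,L)$ with $L\subseteq\mathrm{Lose}(\pi)$ is reported under a pattern whose non-zero entries correspond exactly to the formulae that $\pi$ satisfies vacuously.*

*Proof.* (a) Let $\pi$ reach $C$ as in line 9 and then repeat a closed walk whose set of transitions is $C$. All transitions of $\pi$ are $L$-secure. For each $i$ there are three cases.

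- If $\ell_i\ne0$, then $C\subseteq E_{\vec\ell}$ misses $\psi^i_{\ell_i}$, so $\gamma_i$ holds.
- If $\ell_i=0$ and $i\notin L$, then $C$ meets all guarantees of $\gamma_i$, so $\gamma_i$ holds non-vacuously.
- If $i\in L$, then $C$ misses a guarantee and meets all assumptions, so $\gamma_i$ fails.

Since $0\notin L$, the path $\pi$ is as required.

(b) Let $K=\inf(\pi)$. If $\pi$ satisfies $\gamma_i$ vacuously, let $\ell_i$ be the index of an assumption of $\gamma_i$ that $K$ misses. Otherwise let $\ell_i=0$. Then $K\subseteq E_{\vec\ell}$. We show by induction on $|X|$ that, under this pattern, every call Refine$(X)$ with $K\subseteq X$ leads to a suitable report.

Let $C$ be the component of $X$ that contains $K$, and let $L$ be its set from line 5. If $i\in L$, then $K$ misses a guarantee of $\gamma_i$. As $\ell_i=0$, the formula is not satisfied vacuously, so it fails on $\pi$. Consequently $i\ne0$, player $i$ is in $\mathrm{Lose}(\pi)$, and $K$ meets all assumptions of $\gamma_i$. Hence $C$ meets them too, and the test in line 6 succeeds.

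Since $L\subseteq\mathrm{Lose}(\pi)$, all transitions of $\pi$ are $L$-secure, and so $K\subseteq C'$. If $C'\ne C$, the induction hypothesis applies. If $C'=C$, a prefix of $\pi$ shows that the test in line 9 succeeds. ∎

**Lemma 3.** *After line 1, each pattern is processed in time $O(n^2)$. A pattern with no zero entry is processed in time $O(n)$.*

*Proof.* Computing $E_{\vec\ell}$ takes time $O((N+1)|E|)=O(n)$.

Let $C_1\supseteq C_2\supseteq\cdots$ be components on one branch of the recursion, each causing a recursive call, and let $L_1,L_2,\dots\subseteq\{1,\dots,N\}$ be their sets. Then $L_1\ne\emptyset$, and $L_k\subseteq L_{k+1}$ because $C_{k+1}\subseteq C_k$. The inclusion is strict, since all transitions of $C_{k+1}$ are $L_k$-secure but not all are $L_{k+1}$-secure. So the recursion has at most $N+1$ levels.

Components on the same level have disjoint sets of states. Summed over all components examined, the number of states is therefore at most $(N+1)|\mathrm{St}|\le n$. Lines 5 and 6 cost $O(n)$ per state of the component. Line 7, line 9 and the decomposition in a recursive call cost $O(n)$ per component. The total is $O(n^2)$.

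If the pattern has no zero entry, then $L=\emptyset$ without any test. There is no recursion, and line 9 succeeds because every state is reachable. Only one decomposition is needed. ∎

**Theorem 2.** *E-Nash with GR(1) goals and a GR(1) specification can be solved in time $O(Mn^2+n^4)$ and polynomial space. For every fixed $N\ge1$, it can be solved in time $O(n^{N+2})$.*

*Proof.* Algorithm 1 is correct by Theorem 1 and Lemma 2. The first time bound follows from Lemmas 1 and 3, and space is reused between patterns.

Now fix $N$. At most $n^{N+1}$ patterns have no zero entry, and each costs $O(n)$. At most $(N+1)n^N$ patterns have a zero entry, and each costs $O(n^2)$. By Lemma 1, line 1 takes time $O(n^{N+2})$ both for $N=1$ and for $N\ge2$. ∎

**The special case of few assumptions.** Since $m_0+1\le n$, Theorem 2 gives the following bound.

**Corollary 1.** *If every goal has at most $m$ assumptions, E-Nash can be solved in time $O((m+1)^Nn^3+n^4)$. It is therefore fixed-parameter tractable in $N+m$, with no restriction on the guarantees or on the GR(1) specification.*

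On complete arenas, the transition table itself limits the number of players.

**Corollary 2.** *On complete arenas, E-Nash can be solved in time $n^{O(\log n)}$. For every fixed bound $m$ on the number of assumptions per goal, it is P-complete, with the number of players part of the input.*

*Proof.* If $|\mathrm{Ac}|=1$, there is a single path from $s_0$. It is an equilibrium outcome, and we evaluate $\varphi$ on it. Otherwise $2^N\le|E|\le n$, so $(m+1)^N\le n^{\log_2(m+1)}$. Both upper bounds now follow from Corollary 1, as we may always take $m+1\le n$.

For hardness, consider two-player reachability games of out-degree two, whose solution is P-complete [10]. View such a game as a complete arena with two actions, in which only the action of the owner of a state matters. Make the target absorbing and label it $p$. Give the reaching player the goal $\mathbf{GF}p$ and the opponent the goal $\mathbf{GF}\top$. An equilibrium satisfying $\mathbf{GF}\neg p$ exists exactly when the opponent can prevent a visit to the target. ∎

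**The special case of few vacuous formulae.** A designer may be interested only in equilibria in which winners actually meet their guarantees. This is the case $k=0$ of the next result.

**Corollary 3.** *On arbitrary arenas and for any number of players, one can decide in time $O(n^{k+2}+n^4)$ whether some equilibrium outcome satisfies $\varphi$ and satisfies at most $k$ of $\gamma_0,\dots,\gamma_N$ vacuously.*

*Proof.* By Lemma 2, it suffices to run Algorithm 1 on the patterns with at most $k$ non-zero entries. There are at most $(1+\sum_im_i)^k\le n^k$ of them. ∎

**LTL specifications.** The search also works with a specification given by an automaton.

**Corollary 4.** *For GR(1) goals and a specification given by a nondeterministic Büchi automaton $\mathcal B$, E-Nash can be solved in time $\prod_{i=1}^N(m_i+1)\cdot(n+|\mathcal B|)^{O(1)}$. For an LTL specification $\varphi$, it can be solved in time $\prod_{i=1}^N(m_i+1)\cdot2^{O(|\varphi|)}n^{O(1)}$.*

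*Proof.* Compute the tables of Lemma 1 and form the reachable product of the arena with $\mathcal B$. Vertices and edges of the product inherit their table entries from the arena. Let $\gamma_0$ say that accepting states of $\mathcal B$ recur, so that $m_0=0$.

An ultimately periodic path of the arena is accepted by $\mathcal B$ exactly when it is the projection of an ultimately periodic path of the product that starts at the initial vertex and satisfies $\gamma_0$. By Theorem 1, we must therefore find a witness in the product. Lines 2–10 and their analysis use only a finite graph with an initial vertex and the two tables, so they apply with polynomial time per pattern.

Finally, an LTL formula $\varphi$ can be translated into a Büchi automaton in time $2^{O(|\varphi|)}$ [18]. ∎

## 4 Lower Bounds

A player who wins vacuously must avoid one particular assumption from some point on. The choice of that assumption can store the value of a variable, and the arena can test the value as often as we like. All the lower bounds in this section come from one construction based on this observation.

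Let $x_0,\dots,x_N$ be variables with finite non-empty domains $D_0,\dots,D_N$. A *test* is a pair $(i,S)$ with $S\subseteq D_i$, and an assignment *passes* it if $x_i\in S$.

A *program* is a directed acyclic graph with a start vertex $u$ and a single sink $t$. Every vertex other than $t$ is either a *choice*, with two outgoing edges, or a *check*, with one outgoing edge and a test as its label. The program is *satisfiable* if some assignment passes all the tests on some path from $u$ to $t$. These are nondeterministic branching programs over finite domains.

A formula built from tests with $\wedge$ and $\vee$ gives an equivalent program with linearly many vertices: conjuncts are placed in series and disjuncts in parallel.

**Lemma 4.** *Let $N\ge1$ and $m_0,\dots,m_N\ge1$. Consider a program with vertex set $V$ and set $T$ of distinct tests, whose domains satisfy $|D_i|=m_i$ for $i\le1$ and $|D_i|=m_i+1$ for $i\ge2$. There is a turn-based instance of E-Nash with $N$ players and two actions such that:*

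*(a) each $\gamma_i$ has $m_i$ assumptions and one guarantee;*

*(b) its size and construction time are $O\big(N|V|+(|T|+1)\sum_im_i\big)$;*

*(c) it is positive if and only if the program is satisfiable.*

*The same holds for a complete arena, with the bound in (b) multiplied by $2^N$.*

*Proof.* Rename values so that $D_i=\{1,\dots,m_i\}$ for $i\le1$ and $D_i=\{0,\dots,m_i\}$ for $i\ge2$. The states are the vertices of the program, an initial state $s_0$, and an absorbing state $z$. The moves are as follows.

- At $s_0$, player 1 chooses between $u$ and $z$.
- At a choice, player 1 selects the outgoing edge.
- At a check labelled $(i,S)$ with $i\ge2$ and $0\notin S$, player $i$ chooses between the outgoing edge and $z$.
- At any other check, the play follows the outgoing edge.
- From $t$, the play returns to $u$.

We call a player's option of moving to $z$ an *exit*.

The atomic propositions are the tests in $T$, each true at the checks that it labels, and $\mathit{out}$, true only at $z$. For $1\le h\le m_i$, put
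$$\chi^i_h=\bigvee\{(i,S)\in T: h\notin S\}.$$
Thus $\chi^i_h$ holds exactly at the checks on $x_i$ that the value $h$ fails. The goals and the specification are
$$\gamma_i=\bigwedge_{h=1}^{m_i}\mathbf{GF}\chi^i_h\to\mathbf{GF}\mathit{out}\quad(i\ge1),\qquad\varphi=\bigwedge_{h=1}^{m_0}\mathbf{GF}(\chi^0_h\vee\mathit{out})\to\mathbf{GF}\bot .$$
Claims (a) and (b) are immediate. Note that a path that reaches $z$ satisfies every goal and violates $\varphi$.

Suppose that an assignment $x$ passes all tests on a path $\rho$ from $u$ to $t$. Let player 1 move to $u$ and then always steer along $\rho$, and let nobody take an exit. Since $\rho$ repeats no vertex, these strategies can be chosen to depend only on the current state. The outcome visits the states $s_0\rho^\omega$.

If $x_i\ne0$, then $\chi^i_{x_i}$ holds nowhere on the outcome, and neither does $\mathit{out}$. Hence $\varphi$ holds, and every player with $x_i\ne0$ wins. This includes player 1. If $x_i=0$, every test $(i,S)$ on $\rho$ has $0\in S$. Player $i$ then controls no state of the outcome, and no deviation of hers changes the sequence of states. So the profile is an equilibrium.

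Conversely, let $\pi$ be an equilibrium outcome that satisfies $\varphi$. It avoids $z$, so after $s_0$ it is a concatenation of paths from $u$ to $t$. Let $\rho$ be one that occurs infinitely often. We define an assignment that passes all tests on $\rho$.

If $\pi\models\gamma_i$, where $0\le i\le N$, then it does so vacuously. Some $\chi^i_h$ therefore holds only finitely often, and hence nowhere on $\rho$. The value $x_i=h$ passes all tests on $x_i$ along $\rho$.

If $\pi\not\models\gamma_i$, then player $i$ has no exit on $\pi$, since taking it would be profitable. Player 1 has an exit at $s_0$, so $i\ge2$. Every test $(i,S)$ on $\rho$ then has $0\in S$, and we put $x_i=0$. This proves (c).

To obtain a complete arena, make both actions available to everyone and ignore the actions of players who do not control the state. The proof of (c) is unchanged. ∎

A domain can be enlarged by duplicating a value, and unused variables can be added. The conditions on the domains in Lemma 4 therefore lose no generality.

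**The number of players as a parameter.** We first identify the parameterised complexity of the problem.

**Theorem 3.** *E-Nash with GR(1) goals and specification, parameterised by $N$, is equivalent under fpt-reductions to program satisfiability parameterised by the number of variables. It is W[SAT]-hard and belongs to W[P]. Hardness holds with two actions and one guarantee per formula, on complete as well as on turn-based arenas.*

*Proof.* Both versions of Lemma 4 are fpt-reductions from program satisfiability.

For the converse reduction, compute the tables of Lemma 1. Let $x_i$ range over $\{1,\dots,m_i\}\cup\{\mathsf{meet},\mathsf{secure}\}$, with $\mathsf{secure}$ excluded for $i=0$. Say that a path $\pi$ *obeys* $x$ if, for each $i$:

- when $x_i=h$ is a number, $\inf(\pi)$ misses $\psi^i_h$;
- when $x_i=\mathsf{meet}$, $\inf(\pi)$ meets all guarantees of $\gamma_i$;
- when $x_i=\mathsf{secure}$, all transitions of $\pi$ are $i$-secure.

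An ultimately periodic path from $s_0$ is a witness exactly when it obeys some assignment.

Given $x$ and the tables, a nondeterministic machine can search for such a path in space $O(\log n)$. It guesses a prefix and then a non-empty closed walk, one transition at a time, checking the first and third conditions as it goes. It remembers the first state of the closed walk and keeps a pointer to the next guarantee required by the second condition. Guarantees can be met in order, since a closed walk may be repeated. The machine reads $x_i$ by guessing a value $d$ and asserting $x_i=d$.

With a polynomially bounded step counter, the configuration graph is acyclic and of polynomial size. Turn assertions into checks and other steps into choices. Merge the accepting configurations into $t$, and turn each rejecting configuration into a check labelled $(0,\emptyset)$ that leads to $t$. This is the required program.

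For W[SAT]-hardness, take a formula in negation normal form over $y_1,\dots,y_v$, with $v\ge2$, and a number $k\ge1$. Let $x_1,\dots,x_k$ range over $\{1,\dots,v\}$, and let $x_0$ be unused, with one value. Replace each positive literal $y_j$ by $\bigvee_{i=1}^k(x_i=j)$ and each negative literal $\neg y_j$ by $\bigwedge_{i=1}^k(x_i\ne j)$. Add the conjunct
$$\bigwedge_{1\le i<i'\le k}\ \bigwedge_{j=1}^{v}\big(x_i\ne j\vee x_{i'}\ne j\big).$$
The result is satisfiable exactly when the original formula has a satisfying assignment with exactly $k$ true variables. Lemma 4 turns it into a game with $k$ players.

For membership in W[P], guess a pattern using $O(N\log n)$ bits and process it in polynomial time. ∎

**A fixed number of players.** The exponent in Theorem 2 is optimal for every $N$, assuming SETH.

**Theorem 4.** *Assume SETH. For every $N\ge1$ and $\varepsilon>0$, E-Nash for $N$-player GR(1) games with GR(1) specifications cannot be solved in time $O(n^{N+2-\varepsilon})$. This holds on complete as well as on turn-based arenas.*

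*Proof.* We may assume $\varepsilon\le1$. Let $\Phi$ be a $q$-CNF formula with $v$ variables and, without repetitions, $O(v^q)$ clauses. Adding dummy variables if necessary, divide the variables into blocks $B_0,\dots,B_{N+1}$ of size $b=\lceil v/(N+2)\rceil$.

For $i\le N$, let $x_i$ range over the $2^b$ assignments to $B_i$. A literal over $B_i$ is then a test on $x_i$. For each assignment $\alpha$ to $B_{N+1}$, obtain $\Phi_\alpha$ from $\Phi$ by replacing each literal over $B_{N+1}$ with the test $(0,D_0)$ if $\alpha$ makes it true, and with $(0,\emptyset)$ otherwise.

The formula $\bigvee_\alpha\Phi_\alpha$ is satisfiable exactly when $\Phi$ is. Its program has $2^bv^{O(q)}$ vertices but only $O(v)$ distinct tests. Moreover, $\sum_im_i\le(N+1)2^b$. As $N$ is fixed, either version of Lemma 4 produces an instance of size $2^bv^{O(q)}$, in time of the same order.

An algorithm running in time $O(n^{N+2-\varepsilon})$ would thus decide $\Phi$ in time
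$$2^{(1-\varepsilon/(N+2))v}\cdot v^{O(qN)} .$$
The saving in the exponent does not depend on $q$, which contradicts SETH. ∎

Under SETH, it follows that no algorithm runs in time $O(M^{1-\varepsilon}n^c)$ for constants $0<\varepsilon<1$ and $c$. Indeed $M\le n^{N+1}$, so for a fixed $N\ge c/\varepsilon$ such an algorithm would take time $O(n^{N+1})$.

**A fixed number of assumptions.** The base in Corollary 1 is optimal in the same sense.

**Theorem 5.** *Assume SETH. For every $m\ge1$ and $0<\varepsilon<1$, E-Nash cannot be solved in time $(m+1-\varepsilon)^Nn^{O(1)}$ on turn-based arenas, even if every formula has at most $m$ assumptions and one guarantee.*

*Proof.* For an integer $c\ge1$, put $b=\lfloor c\log_2(m+1)\rfloor$. As $c$ grows, $c/b$ tends to $1/\log_2(m+1)$. We can therefore fix $c$ so that
$$\beta=\frac cb\log_2(m+1-\varepsilon)<1 .$$
Fix also a surjection from $\{0,\dots,m\}^c$ onto $\{0,1\}^b$.

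Given a $q$-CNF formula with $v$ variables, divide them into $\lceil v/b\rceil$ blocks of size $b$, padding if necessary. Represent each block, through the surjection, by $c$ variables with domain $\{0,\dots,m\}$. Each literal becomes a disjunction of at most $(m+1)^c$ conjunctions of $c$ tests, which has constant size. Name the new variables $x_2,\dots,x_N$, so that $N=1+c\lceil v/b\rceil$. Let $x_0$ and $x_1$ be unused, with one value each.

Lemma 4 gives an equivalent turn-based instance of size $v^{O(q)}$ with at most $m$ assumptions per formula. The supposed algorithm would decide it in time $2^{\beta v}v^{O(q)}$. Since $\beta$ does not depend on $q$, this contradicts SETH. ∎

With $m=c=1$, the same construction recovers the NP-hardness known for co-Büchi goals [17]. Guessing a pattern shows that E-Nash is in NP on all arenas.

**Complete arenas.** Here the quasi-polynomial bound of Corollary 2 is optimal under ETH, up to the constant in the exponent.

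**Theorem 6.** *Assume ETH. E-Nash with GR(1) goals and specification cannot be solved in time $n^{o(\log n)}$ on complete arenas.*

*Proof.* Given a 3-CNF formula with $v$ variables, put $N=\lceil\sqrt v\rceil$. After padding, divide the variables into $N$ blocks of size $N$. Let $x_i$ range over the assignments to block $i$, for $1\le i\le N$, and let $x_0$ be unused. Every literal is a test, so Lemma 4 gives an equivalent complete instance of size $n=2^{O(\sqrt v)}$. Time $n^{o(\log n)}$ is then $2^{o(v)}$. ∎

## 5 Social Welfare Verification

Social welfare is studied in [9] for mean-payoff games. In a GR(1) game, the *utilitarian* welfare of an outcome is the number of winners. Its *egalitarian* welfare is $1$ if everyone wins and $0$ otherwise. More generally, call a function $\mathsf{sw}:\{0,1\}^N\to\mathbb Q$ *monotone* if raising a payoff never lowers its value.

**Theorem 7.** *Consider a GR(1) game, a GR(1) specification $\varphi$, and a monotone function $\mathsf{sw}$ computable in polynomial time. In time $Mn^{O(1)}$ one can compute the maximum of $\mathsf{sw}$ over the Nash equilibria that satisfy $\varphi$, or determine that there are none. For utilitarian and egalitarian welfare, both time bounds of Theorem 2 hold.*

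*Proof.* Run Algorithm 1. For each reported pair $(C,L)$, evaluate $\mathsf{sw}$ on the payoff vector whose zeros are the players in $L$, and return the largest value. By Lemma 2(a), this value is attained by a witness. By Lemma 2(b) and monotonicity, no witness has a larger one.

The components reported under one pattern have disjoint sets of states, so there are at most $|\mathrm{St}|$ of them. For the two named measures, the extra work is $O(N|\mathrm{St}|)=O(n)$ per pattern. ∎

This task includes deciding E-Nash, so the lower bounds of Section 4 apply to it as well.

## 6 Other Rational Verification Problems

Non-emptiness asks whether a game has any Nash equilibrium. A-Nash asks whether all equilibrium outcomes satisfy $\varphi$. For GR(1) goals and specifications, both are stated to be FPT in [9, Section 6]. Our upper bound and our parameterised hardness result extend to them.

**Theorem 8.** *For GR(1) goals and specifications, Non-emptiness and A-Nash can be solved in time $\prod_{i=1}^N(m_i+1)\cdot n^{O(1)}$. Parameterised by $N$, Non-emptiness and the complement of A-Nash are W[SAT]-hard, even on complete arenas with two actions.*

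*Proof.* Non-emptiness is E-Nash with specification $\mathbf{GF}\top$. A-Nash is the complement of E-Nash with specification $\neg\varphi$. This formula has a Büchi automaton of polynomial size, which guesses a guarantee and a time after which it never holds, and then cycles through the assumptions. Corollary 4 gives both upper bounds.

For hardness, take the complete instance from the W[SAT]-hardness proof in Theorem 3. There $x_0$ is unused, so the specification says only that $z$ is avoided. Add two players whose actions matter only at $z$. Instead of staying at $z$, the play now moves to an absorbing state labelled $\{\mathit{out},\mathit{same}\}$ if their actions agree, and to one labelled $\{\mathit{out},\mathit{diff}\}$ otherwise. Their goals are $\mathbf{GF}\neg\mathit{same}$ and $\mathbf{GF}\neg\mathit{diff}$.

On an outcome through $z$, one of the new players loses and would win by changing her action at $z$. So every equilibrium outcome avoids $z$. On an outcome that avoids $z$, both new players win. Reaching $z$ still satisfies all the old goals. Both directions of the proof of Lemma 4(c) therefore apply, and the new game has an equilibrium exactly when the program is satisfiable.

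Finally, A-Nash with specification $\mathbf{GF}\bot$ holds exactly when there is no equilibrium. ∎

## 7 Concluding Remarks

**Assumptions and guarantees.** The two halves of a GR(1) formula enter the zero-sum bound of Fact 1 in the same way, but they behave differently in equilibrium analysis. Guarantees contribute only a polynomial factor. A goal with $m$ assumptions multiplies the size of the search by $m+1$, and under SETH this factor cannot be lowered on general arenas. If only a bounded number of formulae may hold vacuously, the problem takes polynomial time for any number of players.

**Scope.** Our results concern explicit arenas and pure finite-state strategies. They leave unchanged the PSPACE-completeness result of [9] for GR(1) goals with LTL specifications. We have not considered mean-payoff goals.

**Future Work.** Theorem 4 uses assumptions that are disjunctions of propositions, so a short formula can describe many states. We do not know whether the exponent $N+2$ remains optimal when every assumption must be a single proposition. It would also be useful to determine the exact exponents for A-Nash and Non-emptiness, and to compare Algorithm 1 experimentally with tools that build products of monitors.
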